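# ON THE TIME SIMULATED ANNEALING TAKES TO SOLVE THE RANDOM EUCLIDEAN TRAVELING SALESMAN PROBLEM

Claude

*Autonomous unpublished manuscript*

Simulated annealing with uniformly proposed 2-opt moves is applied to $n$ independent uniform points in a square. With probability tending to 1 over the points, the time it needs to find the shortest tour is neither polynomial nor exponential. Fix $0<\epsilon\le1$. From a uniform random tour, every nonincreasing temperature schedule, even an adaptive one, needs $\exp(n^{\Omega(\epsilon)})$ steps to come within a factor $1+n^{-\epsilon}$ of the optimum. A suitable constant temperature finds the optimum, from any start, in expected time at most $\exp(n^{5/6+\epsilon})$. Both proofs rest on a bound for the longest edge of the tour which holds far from equilibrium.

## 1. INTRODUCTION

Let $h$ be a function on the vertex-set $V$ of a finite connected graph. It is classical that simulated annealing, cooled slowly enough, finds the minimum of $h$. Aldous [1] observed that such a statement does not show the algorithm to be better than exhaustive search. He proposed taking a family of problems of growing size, and asking whether the time needed is polynomial or exponential, or at least whether it is $o(|V|)$. He gave a condition for polynomial time in the simulation of uniform distributions, and left annealing open.

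We answer the question for the standard test problem of the original papers on annealing (Kirkpatrick *et al.* [14], Černý [4]).

### 1.1. The Problem and the Algorithm

Place $n$ *cities* independently and uniformly in the square $[0,\sqrt n]^2$. Let $V$ be the set of the $(n-1)!/2$ tours through them, and let $h(v)$ be the Euclidean length of $v$. Almost surely there is a unique shortest tour $v_*$. Its length $h_*$ is of order $n$ (Beardwood *et al.* [2]).

A *move* (2-opt move) orients the tour, deletes two disjoint edges $a\to b$ and $p\to q$, and inserts $ap$ and $bq$. It changes the length by

$$\Delta=|ap|+|bq|-|ab|-|pq|. \tag{1.1}$$

Each tour admits $r=n(n-3)/2$ moves. At step $k$ the algorithm has a tour $X_k$ and a temperature $c_k\in[0,\infty]$. It proposes a uniform random move and accepts it with probability $\min(1,e^{-\Delta/c_k})$. At temperature 0 it accepts when $\Delta\le0$. Its output after $K$ steps is $X_K^*$, the shortest of $X_0,\dots,X_K$.

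By a *cooling schedule* we mean any rule for choosing $c_0\ge c_1\ge\cdots$. The choice of $c_k$ may depend on the cities and on the whole history of the run before the $k$th proposal.

### 1.2. The Answer

For typical cities, and with $X_0$ uniform, the number $K$ of steps which the best cooling schedule needs to make $X_K^*=v_*$ likely satisfies

$$\exp(n^{\gamma})\le K\le\exp(n^{5/6+o(1)}) \tag{1.2}$$

for an absolute constant $\gamma>0$. So annealing is far better than exhaustive search, which takes $\exp((1+o(1))n\log n)$ steps, but no cooling schedule makes it polynomial. In fact no cooling schedule achieves relative error $n^{-\epsilon}$ in polynomial time, for any fixed $\epsilon>0$. No complexity-theoretic assumption is involved. The precise statement is Theorem 6.1.

## 2. EARLIER WORK

For a fixed problem, Hajek [10] determined which schedules converge to the minimum. The general finite-time bounds of this kind give about $n^n$ steps for tours (see [15]).

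Results for problems of growing size are fewer. Sasaki and Hajek [19] showed that annealing finds nearly maximum matchings in polynomial time, and constructed graphs on which it needs exponential time to find a maximum one. There are positive results for planted bisection (Jerrum and Sorkin [13]) and minimum spanning trees (Wegener [20], Doerr *et al.* [8]). Chen *et al.* [6] prove lower bounds for general schedules in the independent set problem. For tours, Meer [17] constructed an instance on which cooling beats every fixed temperature. Cohen-Addad and Mathieu [7] showed that local search with large exchanges is an approximation scheme for random planar cities.

The closest work is that of Manthey and van Rhijn [15]. They treat independent edge weights, and bound the mean tour length from below when the chain is in or near equilibrium. Among their open problems are a lower bound out of equilibrium, any rigorous result for Euclidean instances, and an average-case upper bound better than enumeration. Eq. (1.2) supplies both bounds in the Euclidean model.

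Slow mixing does not by itself give our lower bound. A bottleneck shows that some starting tour is bad at some temperature, whereas a schedule might steer the chain to the correct side of every bottleneck.

## 3. NONASYMPTOTIC BOUNDS ON THE LONGEST EDGE

Two ideas lie behind the lower bound.

*Idea 1.* Random cities contain many tiny clusters that can be traversed in two almost equally good ways, separated by a barrier. Such a cluster should freeze before the temperature is low enough to tell the two apart. This is the heuristic of two-level systems, due to Huse and Fisher [11].

The difficulty is that a cluster is not isolated. A long edge passing over it can break it open, at any temperature.

*Idea 2.* At low temperature, long edges are broken up much faster than they are assembled, whatever the initial tour. So they disappear quickly and do not come back for a very long time.

This section makes Idea 2 precise. Throughout, fix $0<\alpha\le10^{-3}$, take $n$ large, and put

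$$\Lambda=n^\alpha,\qquad \gamma=\alpha/10^4,\qquad K=\lceil\exp(n^\gamma)\rceil,\qquad \lambda=\log n .$$

Constants $C$ depend at most on $\alpha$. A statement about the chain holds *reliably* if it fails with probability $o(\exp(-n^{2\gamma}))$. Our basic failure probabilities will be at most $\exp(-n^{3\gamma})$, so we may take unions over all times up to $2K$ and polynomially many other indices. Once a property is known to hold reliably, we stop the chain if it fails.

### 3.1. Elementary Facts

Write $p^+$ for the successor of $p$ in an oriented tour. To create the edge $pq$, a move must delete the edges leaving $p$ and $q$, or the edges entering them. So

$$\text{from a given tour, at most two moves create a given edge.} \tag{3.1}$$

Define the *detour* $D(x,p,y)=|xp|+|py|-|xy|$. If the angle $xpy$ is $\pi-\theta$, the cosine rule gives

$$D(x,p,y)=\frac{2|xp||py|(1-\cos\theta)}{|xp|+|py|+|xy|}\ge\frac{\theta^2}{10}\min(|xp|,|py|). \tag{3.2}$$

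Next suppose $a\to b$ and $p\to q$ have lengths $\ell\ge s$, that $|ap|\le s/7$, and that their directions differ by at most $1/10$. The edges are then disjoint, and $|bq|\le|ap|+\ell-s+s/10$. So the move deleting them has

$$\Delta\le-s. \tag{3.3}$$

The same holds with $|bq|\le s/7$ in place of $|ap|\le s/7$. This use of parallel edges comes from Chandra *et al.* [5].

Finally we need a drift lemma of the type in Hajek [9]. For an adapted process with $Z_{t+1}-Z_t\le J$, put

$$\mathrm{Up}=rE\big((Z_{t+1}-Z_t)^+\mid\mathcal F_t\big),\qquad \mathrm{Down}=rE\big(\min\{(Z_t-Z_{t+1})^+,J\}\mid\mathcal F_t\big).$$

For a function of the tour these are sums over moves, weighted by acceptance probabilities.

LEMMA 3.1:

i. *Suppose $Z_t\ge0$, $Z_0\le n^3J$ and $z\ge Jn^{4\gamma}$. If $\mathrm{Down}\ge4\,\mathrm{Up}+\lambda^2Z_t$ whenever $Z_t\ge z$, then $P(Z_t>3z)\le\exp(-n^{3\gamma})$ for each $t\ge r$.*

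ii. *Suppose $Z_0\le z$. If $\mathrm{Down}\ge4\,\mathrm{Up}$ whenever $Z_t\ge z$, then $P(Z_t>z+x)\le(t+1)e^{1-x/J}$.*

*If the hypotheses hold only before a stopping time, the bounds hold for the events intersected with the event that this time is at least $t$.*

PROOF: Scale so that $J=1$. Let $m_t$ be the expectation of $e^{Z_t}$ on the event that the stopping time is at least $t$. We have $e^x\le1+2x$ on $[0,1]$, and $e^{-x}\le1-\frac12\min(x,1)$ for $x\ge0$. With Jensen's inequality these give

$$m_{t+1}\le m_t^{1-\kappa}+e^{z+1},$$

where $\kappa=\lambda^2/(2r)$ in case (i) and $\kappa=0$ in case (ii). Markov's inequality now gives (ii).

In case (i), put $m_*=(4e^{z+1}/\kappa)^2$. For $m\ge m_*$,

$$m^{1-\kappa/2}-m^{1-\kappa}\ge m^{1/2}\kappa/4\ge e^{z+1}.$$

By induction $m_t\le\max\big(m_0^{(1-\kappa/2)^t},m_*\big)$, and this equals $m_*$ for $t\ge r$. So $P(Z_t>3z)\le C\kappa^{-2}e^{-z}$. ∎

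### 3.2. Regular Cities

Let $a,b$ be cities with $\ell=|ab|\ge\Lambda^{1/2}$. Their *tube* is the set of cities within distance $\ell^{0.4}$ of the middle third of the segment $ab$. Each $p$ in the tube has $D(a,p,b)\le4\ell^{-0.2}$. Call an ordered pair of distinct cities $(p,q)$ *blocking* for $(a,b)$ if

$$p\text{ is in the tube},\qquad |pq|\le\ell^{0.97},\qquad D(b,p,q)\le4\ell^{-0.2}.$$

The reason for the name is that Eq. (1.1) can be written

$$\Delta=D(a,p,b)-D(b,p,q). \tag{3.4}$$

By Eq. (3.2), for given $p$,

$$\text{the blocking } q \text{ with } |pq|\le2s \text{ lie in a rectangle of area } Cs^{3/2}\ell^{-0.1}. \tag{3.5}$$

For the same reason, a blocking pair with $|pq|\ge1$ has $q-p$ within angle $o(1)$ of $a-b$.

Call the cities *regular* if the following hold.

(R1) Every rectangle, of any orientation and any area $M$, contains at most $C(M+\lambda)$ cities. Every disc of radius $\rho\in[\lambda,\sqrt n]$ centered in the square contains at least $\rho^2/C$ cities.

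(R2) Each $(a,b)$ as above has at most $\ell^{1.36}$ blocking pairs with $|pq|<\lambda^3$.

By (R1), the number of cities in a tube is of order $\ell^{1.4}$.

The cities are regular with probability tending to 1. Property (R1) follows from Chernoff bounds for a polynomial-size net of rectangles and discs. For (R2), condition on $a,b$. By Eq. (3.5) the mean number of the pairs in question is $\mu\le C\lambda^5\ell^{1.3}$. The chance that there are $j=\lceil\ell^{1.35}\rceil$ disjoint ones is at most $\mu^j/j!=o(n^{-2})$. Under (R1) each city is in at most $C\lambda^6$ such pairs, and (R2) follows.

### 3.3. Long Edges Disappear

Call a chain *cold* if it proposes uniform random moves, always accepts when $\Delta\le0$, and never accepts when $\Delta>1$. In between it may follow any adapted rule.

Proposition 3.1: There is a constant $S=S(\alpha)$ with the following property. For regular cities, any cold chain and any initial tour, reliably every edge has length at most $\Lambda$ at all times in $[Sr,2K]$.

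PROOF: Let $\Lambda\le R\le\sqrt{2n}$, and suppose that from some time on all edges have length at most $R$. We show that, reliably, from $2r$ steps later on they all have length at most $R^{0.997}$. A bounded number of repetitions, starting from $R=\sqrt{2n}$, then proves the proposition.

In discussing a move we write $e=ab$ and $f=pq$ for the deleted edges, with lengths $\ell\ge s$. Only moves with $\Delta\le1$ are considered.

*Step 1. Reliably, from $r$ steps on, the edges with an endpoint within $3R$ of any given city $x$ have total length at most $R^{2.34}$.*

Let $A$ be a large absolute constant. Define

$$G(ab)=2|ab|-|xa|-|xb|,\qquad w(e)=\exp\big(G(e)/AR\big),\qquad Y=\sum_{e\in\text{tour}}|e|\,w(e).$$

Consider a move, and let $\rho$ be the length of the shorter new edge. Since $|ap|+|bq|\le\ell+s+1$,

$$G(ap)-G(e)\le2(|ap|-\ell)+|bp|\le3s+2-|bq|\le 3s+2-\rho .$$

By symmetry the same bound holds for $G(bq)-G(e)$. Also $G(f)-G(e)\ge-4(\ell+1)$. So the change $\Delta Y$ in $Y$ satisfies

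$$\frac{\Delta Y}{w(e)}\le(\ell+s+\Delta)\exp\Big(\frac{3s+2-\rho}{AR}\Big)-(\ell+s)+\frac{4s(\ell+1)}{AR}.$$

The exponential is always at most $1+6(s+1)/AR$. If $\rho\ge20(s+1)$ it is at most $1-\rho/4AR$. Hence

$$\Delta Y\le w(e)\big(\Delta+32(s+1)/A\big)\ \text{ always};\qquad \Delta Y\le w(e)\ \text{ if }\rho\ge20(s+1). \tag{3.6}$$

In particular we may take $J=R$.

For each scale $2^j\lambda\le R$, $j\ge0$, tile the plane by boxes whose side is one tenth of the scale. For a box $B$ of scale $s_B$, let $n_B$ be the number of tour edges of length at least $s_B$ with an endpoint in $B$. Put

$$W_B=\exp\big(-2\operatorname{dist}(x,B)/AR\big),\qquad Q=\sum_BW_Bs_Bn_B^2,$$

the sum being over boxes of all scales. The weights of edges and boxes within distance $O(R)$ of each other agree up to an absolute factor. The $W_B$ of one scale $s$ sum to at most $C(R/s)^2$, and $\sum_ew(e)\le CR^2$ by (R1). Below, $C_0$ is a constant independent of $A$.

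Sort the edges counted by $n_B$ into boundedly many classes, by direction and by whether the head or the tail is in $B$. This gives at least $n_B^2/C_0-C_0$ pairs to which Eq. (3.3) applies. By Eq. (3.6), the move deleting such a pair lowers $Y$ by at least $w(e)s/2$. One move arises from at most two boxes of each scale, and only from scales at most $s$. So, enlarging $C_0$,

$$\mathrm{Down}\ge Q/C_0-CR^2 .$$

By Eq. (3.6), Up is at most the sum of $w(e)$ over all moves, plus the sum of $32w(e)(s+1)/A$ over moves with $\rho<20(s+1)$.

For the first sum, an edge $e$ is the longer deleted edge in at most $C(\ell^2+\lambda^2)$ moves, because $|ap|\le2\ell+1$. By Cauchy–Schwarz the sum is at most

$$C\sum_BW_Bs_B^2n_B+C\lambda^2R^2\le CQ^{1/2}R^{3/2}+C\lambda^2R^2 .$$

In the second sum, moves with $s<\lambda$ contribute at most $C\lambda^3R^2$. For any other move, take the scale in $(s/2,s]$. Then $e$ and $f$ are counted in boxes $B,B'$ of this scale which are a bounded number of boxes apart. Since $2n_Bn_{B'}\le n_B^2+n_{B'}^2$, these moves contribute at most $C_0Q/A$. Fixing $A$ large, we obtain

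$$\mathrm{Down}-4\,\mathrm{Up}\ge Q/(2C_0)-CQ^{1/2}R^{3/2}-C\lambda^3R^2. \tag{3.7}$$

Separating the edges shorter than $2R^{1/3}$ and using Cauchy–Schwarz again,

$$Y\le CR^{7/3}+C\sum_{s_B\ge R^{1/3}}W_Bs_Bn_B\le CR^{7/3}+CQ^{1/2}R^{5/6}.$$

Suppose $Y\ge\lambda R^{7/3}$. Then $Q\ge Y^2R^{-5/3}/C\ge\lambda^2R^3/C$, and the right side of Eq. (3.7) exceeds $\lambda^2Y$. Lemma 3.1(i) gives $Y\le3\lambda R^{7/3}$ reliably. Since $w$ is bounded below on the edges in question, Step 1 follows.

*Step 2. Reliably, from $r$ steps on, each $(a,b)$ with $\ell=|ab|\ge\Lambda^{1/2}$ has at most $C\ell^{1.4}/\lambda$ blocking pairs which are edges of the tour.*

Here $ab$ need not be an edge. Pairs shorter than $\lambda^3$ are covered by (R2). So fix $s=2^j\lambda^3\le\ell^{0.97}$, $j\ge0$, and put $m=s\min(s,\ell^{0.4})\ge\lambda^6$. By Eq. (3.5) and (R1), the number of blocking pairs with length in $[s,2s)$ is

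$$M\le C\ell^{1.4}(s^{3/2}\ell^{-0.1}+\lambda)\le C\ell^{1.4}m\lambda^{-5},$$

where we used $s^{3/2}\ell^{-0.1}\le m\ell^{-0.015}$. Let $Z$ be the number of these pairs that are edges of the tour. We may take $J=2$, and $\mathrm{Up}\le2M$ by Eq. (3.1).

The tube is covered by $C\ell^{1.4}/m$ boxes of side $s/10$. Sort the $Z$ pairs by the box containing $p$, and by whether $q$ precedes or follows $p$. They all have nearly the same direction, so Eq. (3.3) applies to any two in one class. The resulting move lowers $Z$, unless it is one of the at most $2M$ moves creating a pair counted by $M$. Thus

$$\mathrm{Down}\ge\frac{Z^2m}{C\ell^{1.4}}-Z-2M .$$

If $Z\ge\ell^{1.4}/\lambda^2$, the first term is at least $Zm/(C\lambda^2)$, while $M\le CZm/\lambda^3$. So $\mathrm{Down}\ge4\,\mathrm{Up}+\lambda^2Z$. Apply Lemma 3.1(i) and sum over the $O(\lambda)$ values of $s$.

*Step 3. The longest edges break up.*

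Assume the conclusions of Steps 1 and 2. Put $\ell_1=R^{0.99}$ and $\ell_0=R^{0.995}$. Let $a\to b$ be a tour edge of length $\ell\ge\ell_1$, and consider the edges $p\to p^+$ with $p$ in its tube. By Step 1, at most $R^{2.34}/\ell^{0.97}=o(\ell^{1.4})$ of them are longer than $\ell^{0.97}$. By Step 2, $o(\ell^{1.4})$ of them are blocking. So by Eq. (3.4),

$$\begin{gathered}\text{at least } \ell^{1.4}/C \text{ moves with } \Delta<0 \text{ delete } ab \text{ and an edge of length at most } \ell^{0.97},\\ \text{and insert two edges of length at most } 3\ell/4.\end{gathered} \tag{3.8}$$

Let $j=\lceil600/\alpha\rceil$. Define a convex function by $\phi(x)=(x/\ell_0)^j$ for $x\le\ell_0$ and $\phi(x)=1+j(x/\ell_0-1)$ for $x\ge\ell_0$. Put $\psi=\min(\phi,1)$, so that $\phi'(x)=j\psi(x)/\min(x,\ell_0)$. Summing over tour edges, let

$$Z=\sum_e\phi(|e|),\qquad \Psi=\sum_{|e|\ge\ell_1}\psi(|e|).$$

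Since $\phi(3\ell_1)\le Cn^{-3}$, we have $Z\le1+jR^{0.005}\Psi$.

By superadditivity, a move raises $Z$ by at most $\phi(\ell+s+1)-\phi(\ell)-\phi(s)$. This is at most $J=2j$. For $\ell\ge\ell_1$ it is also at most $(s+1)\phi'(3\ell)\le C(s+1)\psi(\ell)/\ell_1$. For given $e$, Step 1 and (R1) bound the sum of $s+1$ over the possible $f$ by $CR^{2.34}$. Moves with $\ell<\ell_1$ contribute at most $r\phi(3\ell_1)\le1$ in all. So

$$\mathrm{Up}\le CR^{1.35}\Psi+1 .$$

By convexity, each move in Eq. (3.8) lowers $Z$ by at least

$$\big[\phi(\ell)-\phi(3\ell/4)-\phi(\ell/4)\big]-\ell^{0.97}\phi'(\ell).$$

The bracket is at least $\frac38\phi(\ell)$ for $\ell\le\ell_0$, and it is nondecreasing in $\ell$. The last term is $o(\psi(\ell))$. So the decrease is at least $\psi(\ell)/4$, and

$$\mathrm{Down}\ge\ell_1^{1.4}\Psi/C=R^{1.386}\Psi/C .$$

Lemma 3.1(i) therefore applies with $z=R^{0.001}$. Reliably, after $r$ more steps, $Z\le3R^{0.001}$. Since $\phi(x)\ge x/\ell_0$ for $x\ge\ell_0$, every edge then has length at most $3R^{0.996}\le R^{0.997}$. ∎

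## 4. TRAPS WHICH NO COOLING SCHEDULE AVOIDS

We now carry out Idea 1. Put

$$\omega=\Lambda^{-6},\qquad\delta=\Lambda^{-11},\qquad\sigma=\Lambda^{-26},\qquad\zeta=\Lambda^{-28}.$$

Let $g$ be a point of the lattice $10\Lambda\mathbb Z^2$ in the square, at distance at least $2\Lambda$ from the boundary. Call $g$ a *trap* if the following hold.

(T1) There are cities $g_0,\dots,g_4$ such that the vectors $g_i-g$ are within $\Lambda^{-29}$ of, respectively,

$$\delta(-\cos\omega,-\sin\omega),\quad(-\zeta,\sqrt{24}\,\sigma),\quad(-\sigma,0),\quad(\sigma,0),\quad\delta(\cos\omega,-\sin\omega).$$

(T2) For all other cities $x,y$ within $2\Lambda$ of $g$, we have $|xg|\ge1$, the angle $xgy$ is at most $\pi-\Lambda^{-5}$, and the line $xg$ makes an angle at least $\Lambda^{-5}$ with the horizontal.

We call $g_1,g_2,g_3$ the *core*, $g_0,g_4$ the *guards*, and all other cities *outer*. An edge between two of the five cities is *inner*.

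Given five cities as in (T1), the chance that the rest satisfy (T2) tends to $e^{-\pi}$, because the angle conditions fail with probability $O(1/\Lambda)$. So each site is a trap with probability at least $\Lambda^{-290}/C$. Moving one city changes the number $N$ of traps by at most 2. By the bounded differences inequality, with probability tending to 1,

$$N\ge n\Lambda^{-293}. \tag{4.1}$$

Proposition 4.1: Suppose the cities are regular and satisfy Eq. (4.1). Let $X_0$ be uniform. Then for any cooling schedule, reliably $h(X_K^*)>h_*+n\Lambda^{-322}$.

The proof occupies the rest of this section.

### 4.1. The Geometry of a Trap

For outer cities $x,y$ within $2\Lambda$ of $g$, and a guard $u$, Eq. (3.2) gives

$$D(x,g,y)\ge\Lambda^{-10}/C,\qquad D(x,g,u)\ge\Lambda^{-21}/C,\qquad D(g_0,g,g_4)\sim\Lambda^{-23}. \tag{4.2}$$

The first is much larger than $\delta$, and all three are much larger than $\sigma$.

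The *state* of a trap is its set of inner edges in the current tour. The trap is *closed* if the tour visits a guard, the three core cities and the other guard consecutively. The state is then an ordering of the core, read from $g_0$ to $g_4$. The inner edges have total length $2\delta+(L+o(1))\sigma$, where $L$ is as follows.

| order | 123, 231 | 213, 132, 321 | 312 |
|---|---|---|---|
| $L$ | 6 | 8 | 12 |

Three moves reverse two or three consecutive core cities. They join each of 123, 231, 312 to each of 213, 132, 321.

If $\zeta$ and the tolerance in (T1) were zero, reflection in the vertical line through $g$ would show that 123 and 231 have exactly equal length. Shifting $g_1$ left by $\zeta$ shortens the first, and lengthens the second, by $(6/5+o(1))\zeta$. Hence

$$\text{the order 123 is shorter than every other order by at least }\zeta. \tag{4.3}$$

Define families of states $\mathcal S_6\supset\mathcal S_5\supset\dots\supset\mathcal S_0$ by imposing these conditions one after another.

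- $\mathcal S_6$: no condition.
- $\mathcal S_5$: the edges $g_1g_2$ and $g_2g_3$ are not both present.
- $\mathcal S_4$: the edge $g_1g_3$ is present.
- $\mathcal S_3$: the core cities are consecutive.
- $\mathcal S_2$: there are at least three inner edges.
- $\mathcal S_1$: there are four inner edges.
- $\mathcal S_0$: the trap is closed.

A trap in $\mathcal S_0$ is closed in an order other than 123. Say that a move *touches* a trap if it creates an inner edge. By Eq. (3.1), at most 20 moves touch a given trap.

LEMMA 4.1: *Suppose all edges of the tour have length at most $\Lambda$.*

i. *A move with $\Delta\le\Lambda^{-24}$ which changes the state of a trap touches it. If the trap is closed, the move is one of the three core reversals.*

ii. *For $0\le j\le4$, a trap in $\mathcal S_{j+1}\setminus\mathcal S_j$ is taken into $\mathcal S_j$ by some move with $\Delta<0$.*

PROOF: (i) Suppose a move deletes an inner edge and an edge $xy$. If $x$ or $y$ belongs to the trap, an inner edge is created. If both are outer, then $\Delta=D(x,g,y)+O(\delta)>\Lambda^{-24}$. This follows from Eq. (4.2) when both are within $2\Lambda$ of $g$, and from $|xy|\le\Lambda$ otherwise.

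In a closed trap, the moves deleting two inner edges are the core reversals. It remains to consider deleting an inner edge together with the edge $xu$ from an outer city to a guard. If the inner edge lies in the core, then $\Delta=D(x,g,u)+O(\sigma)$. If it joins the core to the other guard, then

$$\Delta=D(x,g,u)-D(g_0,g,g_4)+O(\sigma). \tag{4.4}$$

Both exceed $\Lambda^{-24}$.

(ii) Let $p,q$ be core cities such that $q$ has no core neighbor and $p$ has at most one. Orient the tour so that $p^+$ is not in the core. Deleting $pp^+$ and $qq^+$ creates $pq$, keeps the other core edges, and has $\Delta=-D(p^+,g,q^+)+O(\sigma)<0$. Use this with $\{p,q\}=\{g_1,g_3\}$ for $j=4$, and with $p=g_1$, $q=g_2$ for $j=3$.

For $j=2,1$, the five cities form at least two maximal runs in the tour. Let $p,q$ be the last cities of two runs. Deleting $pp^+$ and $qq^+$ adds an inner edge and removes none, and $\Delta=-D(p^+,g,q^+)+O(\delta)<0$.

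For $j=0$, the tour reads, in some orientation: outer city, core, guard, guard. Reversing the core together with the first guard closes the trap and keeps the core edges. This is the inverse of the move in Eq. (4.4), so $\Delta<0$. ∎

### 4.2. The Dynamics of Many Traps

Call $\lceil r/1000\rceil$ consecutive steps a *period*.

LEMMA 4.2: *Let $\mathcal S\subseteq\mathcal S'$ be families of states. Suppose that, during a period, a trap can leave $\mathcal S$ or $\mathcal S'$ only when touched. Suppose also that any trap in $\mathcal S'\setminus\mathcal S$ has a move into $\mathcal S$ with acceptance probability at least $1/2$. If $y\ge\sqrt n$ traps begin the period in $\mathcal S'$, then at least $y/10^5$ end it in $\mathcal S$, except with probability $e^{-y/C}$.*

PROOF: A move involves four cities, so it changes the state of at most two traps. At each step, the conditional probability of touching one of the $y$ traps is at most $20y/r$. By comparison with a binomial variable, at most $y/10$ of them are touched during the period, except with exponentially small probability.

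As long as at most $y/10$ have been touched and at most $y/10$ have visited $\mathcal S$, each step brings a new one into $\mathcal S$ with conditional probability at least $y/(5r)$. A second binomial comparison shows that at least $y'=\lceil y/10^4\rceil$ visit $\mathcal S$.

Follow the first $y'$ of these from their times of arrival. By the first argument, at most $y'/10$ of them are touched afterwards. ∎

PROOF OF PROPOSITION 4.1: We begin with three reductions.

First, put one period at infinite temperature before time 0, started from a uniform tour. This leaves $X_0$ uniform.

Second, set the temperature to zero as soon as $h(X_k)\le h_*+n\Lambda^{-322}$, and in any case from time $K$ on. This is again a cooling schedule, and $h$ cannot increase at temperature zero. So it suffices to prove that reliably

$$h(X_{2K})>h_*+n\Lambda^{-322}. \tag{4.5}$$

Third, let $t_0\le K$ be the first time with $c_k\le\Lambda^{-25}$. From then on, reject all moves with $\Delta>\Lambda^{-24}$. When $c_k<\Lambda^{-27}$, reject also those with $\Delta>\sigma$. Each such move had acceptance probability at most $e^{-\Lambda}$, so reliably the run is unchanged. The chain is now cold from time $t_0$.

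*Closing the traps.* Before $t_0$, a trap outside $\mathcal S_5$ is taken into $\mathcal S_5$ by reversing $g_1g_2$. This move has $\Delta=O(\sigma)$, so its acceptance probability is at least $1/2$. At any temperature, a trap can leave $\mathcal S_5$ only when touched. Apply Lemma 4.2 to $\mathcal S_5\subset\mathcal S_6$, for every period ending by time $K$, stopping at $t_0$. Reliably, at least $N/10^5$ traps are in $\mathcal S_5$ at time $t_0$.

Next apply Lemma 4.2 with $\mathcal S=\mathcal S'=\mathcal S_5$ for $\lceil1000S\rceil$ periods. Reliably, at least $N/C$ traps are in $\mathcal S_5$ at the end. By Proposition 3.1, reliably all edges have length at most $\Lambda$ from then until time $2K$.

Lemmas 4.1 and 4.2 now apply to $\mathcal S_j\subset\mathcal S_{j+1}$ for $j=4,\dots,0$, in five further periods. Reliably we obtain $N'\ge N/C$ traps in $\mathcal S_0$. By Lemma 4.1(i) they stay closed until time $2K$. From now on we follow only these.

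*Keeping them in the wrong order.* Give a closed trap the score

$$0\text{ for }123,\qquad10^{-4}\text{ for }312,\qquad10^{-2}\text{ for }213,132,321,\qquad1\text{ for }231 .$$

Let $Z$ be the total score. Initially $Z\ge10^{-4}N'$.

Call the sum of the acceptance probabilities of the three core reversals the *exit rate* of an order. At a given step, let $\nu\le3$ be the largest exit rate of 231 among our traps. We claim that in each of them the exit rate of 123 is at least $\nu/2$. If $c_k<\Lambda^{-27}$, then $\nu=0$. Otherwise, note that 123 and 231 have the same three neighbors, and that all lengths are within $O(\zeta)$ of their values in the symmetric configuration. So corresponding acceptance probabilities differ by a factor $\exp(O(\zeta/c_k))=1+o(1)$.

For each trap, take its rate of gaining score and subtract four times its rate of losing score. The result is at least

$$\begin{array}{ll}\nu/200&\text{in the order }123,\\ 0.029&\text{in the order }312,\\ 0.9&\text{in the orders }213,\ 132,\ 321,\\ -4\nu&\text{in the order }231.\end{array}$$

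The first three bounds are all at least $\nu/200$. If $Z\le10^{-4}N'$, then at most $10^{-4}N'$ traps are in the order 231, so the sum over traps is nonnegative.

Lemma 3.1(ii), applied to $-Z$ with $J=1$, shows that reliably $Z\ge10^{-4}N'/2$ at time $2K$. At least $Z$ traps are then closed in an order other than 123. Reordering them all gives another tour, so by Eq. (4.3)

$$h(X_{2K})-h_*\ge\zeta N/C\ge n\Lambda^{-321}/C .$$

This proves Eq. (4.5). ∎

## 5. HITTING THE OPTIMUM AT FIXED TEMPERATURE

In this section $c_k\equiv c=n^{-1/3}$. The chain is reversible, with stationary distribution $\pi(v)\propto e^{-h(v)/c}$. Let $V_0$ be the set of tours whose edges all have length at most $\Lambda$.

Moves with $\Delta>1$ have acceptance probability at most $\exp(-n^{1/3})$. So for regular cities Proposition 3.1 gives

$$P(X_{\lceil Sr\rceil}\in V_0\mid X_0=v)\ge3/4\ \text{ for all }v,\qquad\text{and hence}\qquad\pi(V_0)\ge3/4. \tag{5.1}$$

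Applied at temperature zero from $v_*$, the proposition also shows that $v_*\in V_0$.

Proposition 5.1: For regular cities and any initial tour, the mean time to hit $v_*$ is at most $\exp(Cn^{5/6}\Lambda^2)/\pi(v_*)$.

The proof uses canonical paths with the complementary encoding of Jerrum and Sinclair [12]. The paths sweep a line across the square, as is familiar for lattice spin systems (Martinelli [16]). The extra work is to keep a single tour throughout.

PROOF: Number the cities from left to right. Let $H_j$ be the set of cities within horizontal distance $\Lambda$ of city $j$. By (R1), $|H_j|\le m=C\sqrt n\Lambda$. For $v\in V_0$ and $0\le j\le n$, put

$$F_j=\{\text{edges of }v_*\text{ with both ends}\le j\}\cup\{\text{edges of }v\text{ with both ends}>j\}.$$

Define $\bar F_j$ in the same way with $v$ and $v_*$ interchanged. Then $F_0=v$ and $F_n=v_*$, and the other $F_j$ are disjoint unions of paths. A city outside $H_j$ has degree 2 in $F_{j-1}\cap F_j$, and also in $\bar F_j$. Write $h(F)$ for the total length of an edge-set $F$.

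*Completions.* Call a tour containing $F_j$ a *good completion* if it cannot be shortened by a move deleting two edges outside $F_j$. There are at most $m$ edges outside $F_j$, and their ends lie in $H_j$. For $\Lambda\le s\le\sqrt{2n}$, the set $H_j$ is covered by $C\sqrt n/s$ boxes of side $s/10$. In a good completion, by Eq. (3.3), each box contains the tails of boundedly many such edges of length at least $s$. Summing over dyadic $s$, the edges outside $F_j$ have total length at most

$$m\Lambda+C\lambda\sqrt n\le C\sqrt n\Lambda^2 .$$

The same holds for $\bar F_j$.

*Paths.* Suppose a tour contains a disjoint union of paths $F$, and $p,q$ are ends of different paths (single cities count as paths). Then at most two moves insert $pq$ without deleting an edge of $F$. Indeed, if $pq$ is absent, orient the tour so that $p$ is last in its path. Reverse the path of $q$ if necessary, so that $q$ is last in its path. If $pq$ is still absent, delete $pp^+$ and $qq^+$.

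So from a good completion of $F_{j-1}$, at most four moves lead to a tour containing $F_j$. Each adds at most $C\sqrt n$ to the length. (For $j=n$ no move is needed.) Shortening moves then lead to a good completion of $F_j$.

Concatenating and erasing loops gives a path from $v$ to $v_*$. Each tour $z$ on it satisfies, for some $1\le j\le n$,

$$z\supset F_{j-1}\cap F_j,\qquad h(z)\le h(F_j)+C\sqrt n\Lambda^2 .$$

At most $n^{2m}$ tours contain $F_{j-1}\cap F_j$, so the path has at most $n^{2m+1}$ steps.

*Congestion.* For such $z$ and $j$, choose a good completion $\bar z$ of $\bar F_j$. Since $h(F_j)+h(\bar F_j)\le h(v)+h_*$,

$$\pi(v)\pi(v_*)\le\exp(C\sqrt n\Lambda^2/c)\,\pi(z)\pi(\bar z).$$

At cities to the right of $H_j$ the edges of $v$ are those of $z$, and at cities to the left they are those of $\bar z$. So $(j,z,\bar z)$ leaves at most $n^{2m}$ possibilities for $v$. Summing over $j$ and $\bar z$,

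$$\sum_{v\in V_0:\text{ the path of }v\text{ visits }z}\pi(v)\le n^{2m+1}\exp(C\sqrt n\Lambda^2/c)\,\frac{\pi(z)}{\pi(v_*)}. \tag{5.2}$$

The Dirichlet form of the chain is $\mathcal E(u)=r^{-1}\sum\min(\pi(z),\pi(z'))(u(z)-u(z'))^2$, summed over unordered pairs of adjacent tours. Apply Cauchy–Schwarz along each path, and Eq. (5.2) to the less probable end of each step. For every $u$ with $u(v_*)=0$ this gives

$$\sum_{v\in V_0}\pi(v)u(v)^2\le\Gamma\,\mathcal E(u),\qquad\Gamma=\exp(Cn^{5/6}\Lambda^2)/\pi(v_*). \tag{5.3}$$

*Hitting time.* Let $P_0$ be the transition matrix of the chain watched on $V_0$ and killed at $v_*$. It is nonnegative, and self-adjoint in $L^2(V_0\setminus\{v_*\},\pi)$. For $f$ supported on $V_0\setminus\{v_*\}$, let $u(v)$ be the expected sum of $f(X_k)$ before $v_*$ is hit, starting from $v$. Then $u=(I-P_0)^{-1}f$ on $V_0\setminus\{v_*\}$, and $\mathcal E(u)=\langle u,f\rangle$. So Eq. (5.3) gives $\|(I-P_0)^{-1}\|\le\Gamma$. By Perron–Frobenius, $\|P_0\|\le1-1/\Gamma$.

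From $v\in V_0$, the chance of $t$ returns to $V_0$ without hitting $v_*$ is thus at most $\pi(v)^{-1/2}e^{-t/\Gamma}$. Since $\log(1/\pi(v))\le n^2$, the mean number of returns is at most $Cn^2\Gamma$. By Eq. (5.1), the wait for each visit to $V_0$ has conditional mean at most $Cr$. ∎

It remains to show that $\pi(v_*)$ is not too small. The argument is a relative of the isolation lemma of Mulmuley *et al.* [18], with the position of a city in the role of an independent weight.

Proposition 5.2: With probability tending to 1 over the cities, $\pi(v_*)\ge\exp(-n^{5/6}\Lambda^{10})$.

PROOF: Write $x_1,\dots,x_n$ for the independent positions. The $\pi$-probability that the neighbors of city $i$ are $\{j,k\}$ is proportional, as $\{j,k\}$ varies, to

$$A_{jk}\exp\big(-(|x_ix_j|+|x_ix_k|)/c\big),$$

where $A_{jk}>0$ does not depend on $x_i$. Call $i$ *ambiguous* if two different pairs $\{j,k\}$, $\{j',k'\}$ of cities within $\Lambda$ of $x_i$ have probabilities within a factor $n^4$ of each other. This says that

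$$|f(x_i)-t|\le\eta=4c\lambda,\qquad\text{where } f(x)=|xx_j|+|xx_k|-|xx_{j'}|-|xx_{k'}|,$$

and where $t$ does not depend on $x_i$. Fix the two pairs, and let $d\in\{3,4\}$ be the number of cities in their union. There are two cases.

Suppose $|\nabla f(x_i)|<\sqrt\eta$. The gradient is a signed sum of unit vectors. Take a city belonging to just one of the pairs, and condition on all the other cities. Its direction from $x_i$ is confined to an arc of length $C\sqrt\eta$. So this case has probability at most $C(\Lambda^2/n)^d\sqrt\eta$.

Otherwise one partial derivative, say the horizontal one, has modulus at least $\sqrt\eta/2$ at $x_i$. Condition on all cities except $i$. The $d$ cities must lie within $2\Lambda$ of each other, which has probability at most $C(\Lambda^2/n)^{d-1}$. On a horizontal line avoiding them, the set where $|\partial_1f|\ge\sqrt\eta/2$ is semialgebraic of bounded complexity, so it consists of boundedly many intervals. On each of these $f$ is monotone, and $|f-t|\le\eta$ on a set of length at most $4\sqrt\eta$. Since $x_i$ is within $\Lambda$ of $x_j$, it is confined to an area $C\Lambda\sqrt\eta$. So this case obeys the same bound.

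Summing over the pairs, $i$ is ambiguous with probability at most $C\Lambda^8\sqrt\eta$. By Markov's inequality, with probability tending to 1 the cities are regular and at most $M=n^{5/6}\Lambda^9$ of them are ambiguous.

At an unambiguous city, each pair of neighbors within distance $\Lambda$, other than the most probable such pair, has probability at most $n^{-4}$. So by Eq. (5.1), with $\pi$-probability at least $3/4-1/n$, every unambiguous city uses its most probable such pair. At most $n^{2M}$ tours do this. Since $v_*$ is the most probable tour, $\pi(v_*)\ge n^{-2M}/2$. ∎

## 6. NEITHER POLYNOMIAL NOR EXPONENTIAL TIME

We can now state the result. Recall that the $n$ cities are independent and uniform in $[0,\sqrt n]^2$, that the chain proposes uniform 2-opt moves, and that a cooling schedule is nonincreasing but may depend on the cities and on the past.

THEOREM 6.1: *Fix $0<\epsilon\le1$ and put $\gamma=10^{-7}\epsilon$. With probability tending to 1 as $n\to\infty$, the cities have both of the following properties.*

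i. *If $X_0$ is uniform, then for every cooling schedule and every $K\le\exp(n^\gamma)$,*

$$P\big(h(X_K^*)\le(1+n^{-\epsilon})h_*\big)\le\exp(-n^{2\gamma}).$$

ii. *At the constant temperature $n^{-1/3}$, for every initial tour, the mean number of steps needed to reach $v_*$ is at most $\exp(n^{5/6+\epsilon})$.*

PROOF: Take $\alpha=\epsilon/1000$. With probability tending to 1, the cities are regular, $h_*\le Cn$, and Eq. (4.1) and the conclusion of Proposition 5.2 hold. Since $n\Lambda^{-322}=n^{1-0.322\epsilon}>n^{-\epsilon}h_*$, Proposition 4.1 gives (i). Propositions 5.1 and 5.2 give (ii). ∎

## 7. MISCELLANEOUS REMARKS

i. Restarting does not evade the lower bound. By a union bound, $\exp(n^\gamma)$ runs of the length in Theorem 6.1(i), each from a fresh uniform tour and with its own cooling schedule, all fail with probability tending to 1.

ii. Monotonicity is used to divide the run into a warm part, which scrambles the traps, and a cold part, which has no long edges. The proof does not cover arbitrary reheating. Isolated hot steps might create long edges often enough to open the traps.

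iii. The constant in Hajek's criterion [10] is the greatest depth of a local minimum other than $v_*$. By Proposition 3.1 at temperature zero, every local minimum $v$ lies in $V_0$. Since $h(\bar z)\ge h_*$, the path of Section 5 from $v$ to $v_*$ never rises above $h(v)+C\sqrt n\Lambda^2$. So for random cities that constant is at most $n^{1/2+o(1)}$, with probability tending to 1.

iv. The theorem concerns annealing, and does not assert that the instances are hard for other methods. Nor is annealing claimed to be the best method: the separator algorithm of de Berg *et al.* [3] solves every planar instance in time $2^{O(\sqrt n)}$.

v. The two exponents in Eq. (1.2) are far apart, and we have made no attempt to optimize $\gamma$. We do not know whether $\log\log K/\log n$ converges for the best cooling schedule.

## References

1. Aldous, D. (1987). On the Markov chain simulation method for uniform combinatorial distributions and simulated annealing. *Probab. Engrg. Inform. Sci.* 1: 33–46.
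2. Beardwood, J., Halton, J. H., and Hammersley, J. M. (1959). The shortest path through many points. *Proc. Cambridge Philos. Soc.* 55: 299–327.
3. de Berg, M., Bodlaender, H. L., Kisfaludi-Bak, S., and Kolay, S. (2023). An ETH-tight exact algorithm for Euclidean TSP. *SIAM J. Comput.* 52: 740–760.
4. Černý, V. (1985). Thermodynamical approach to the traveling salesman problem: an efficient simulation algorithm. *J. Optim. Theory Appl.* 45: 41–51.
5. Chandra, B., Karloff, H., and Tovey, C. (1999). New results on the old k-opt algorithm for the traveling salesman problem. *SIAM J. Comput.* 28: 1998–2029.
6. Chen, Z., Mikulincer, D., Reichman, D., and Wein, A. S. (2023). Time lower bounds for the Metropolis process and simulated annealing. arXiv:2312.13554.
7. Cohen-Addad, V. and Mathieu, C. (2015). Effectiveness of local search for geometric optimization. *SoCG 2015*, LIPIcs 34, p. 329–343.
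8. Doerr, B., Rajabi, A., and Witt, C. (2022). Simulated annealing is a polynomial-time approximation scheme for the minimum spanning tree problem. arXiv:2204.02097.
9. Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Prob.* 14: 502–525.
10. Hajek, B. (1988). Cooling schedules for optimal annealing. *Math. Oper. Res.* 13: 311–329.
11. Huse, D. A. and Fisher, D. S. (1986). Residual energies after slow cooling of disordered systems. *Phys. Rev. Lett.* 57: 2203–2206.
12. Jerrum, M. and Sinclair, A. (1989). Approximating the permanent. *SIAM J. Comput.* 18: 1149–1178.
13. Jerrum, M. and Sorkin, G. B. (1998). The Metropolis algorithm for graph bisection. *Discrete Appl. Math.* 82: 155–175.
14. Kirkpatrick, S., Gelatt, C. D., and Vecchi, M. P. (1983). Optimization by simulated annealing. *Science* 220: 671–680.
15. Manthey, B. and van Rhijn, J. (2022). Towards a lower bound for the average case runtime of simulated annealing on TSP. arXiv:2208.11444.
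16. Martinelli, F. (1999). Lectures on Glauber dynamics for discrete spin models. Springer Lecture Notes in Mathematics 1717, p. 93–191.
17. Meer, K. (2007). Simulated annealing versus Metropolis for a TSP instance. *Inform. Process. Lett.* 104: 216–219.
18. Mulmuley, K., Vazirani, U. V., and Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica* 7: 105–113.
19. Sasaki, G. H. and Hajek, B. (1988). The time complexity of maximum matching by simulated annealing. *J. Assoc. Comput. Mach.* 35: 387–403.
20. Wegener, I. (2005). Simulated annealing beats Metropolis in combinatorial optimization. *ICALP 2005*, Springer Lecture Notes in Computer Science 3580, p. 589–601.
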